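# Exact conditions for adaptive control of denumerable average-cost Markov systems by nonstationary value iteration

Claude

*Autonomous unpublished manuscript*

We study nonstationary value iteration (NVI) for denumerable Markov decision processes with compact action sets, whose data are continuous, state by state, in the action and in an unknown parameter. We ask when NVI yields both an optimal policy and a state-independent optimal average cost, for all consistent estimators and all bounded costs, which may involve one further unknown real parameter. This happens if and only if the state frequencies are tight near the true parameter and, at that parameter, each stationary policy has a single recurrent class, which is aperiodic. For a relaxed scheme with rarely revised estimates, the exact condition is tightness together with weak communication. Under weighted tightness, sufficiency extends to unbounded costs for which the iteration is well defined.

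**Key words.** Average-cost Markov decision processes, adaptive policies, nonstationary value iteration, tightness, necessary and sufficient conditions.

## 1. Introduction

Acosta-Abreu and Hernández-Lerma [1, Theorem 3.2 and Corollary 3.3] proved that value iteration, run with the current estimate of an unknown parameter, gives an average-cost optimal policy and approximates the optimal cost. Their scheme is related to that of Federgruen and Schweitzer [12]. They assume bounded costs, continuity that is uniform in the state, and a strong scrambling condition at all parameter values. Later work covers Borel spaces under span-contraction conditions [7, 14], and a special implementation of the scheme under a Lyapunov function condition [6]. All of these are sufficient conditions.

Here we find the exact condition on the transition law under which the two conclusions of [1] hold for the unchanged scheme, for all bounded costs and consistent estimators. We do the same for a relaxed scheme. That scheme also handles models with several recurrent classes, which are excluded by both the contraction and the Lyapunov function conditions.

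**The decision model.** The state space $S$ is denumerable and the parameter set $T$ is a metric space. The actions admissible at $x$ form a nonempty compact subset $A(x)$ of a metric space, and $K=\{(x,a):a\in A(x)\}$. For $\eta\in T$, the cost is $c(x,a,\eta)$ and the transition law is $p(y|x,a,\eta)$. We write $P_\eta u(x,a)=\sum_y p(y|x,a,\eta)u(y)$.

A policy $D$ may be randomized and history dependent. The deterministic stationary policies form the set $F=\prod_xA(x)$. The state and action at time $t$ are $X_t$ and $A_t$, and their law from the initial state $x$ is $P_x^{D,\eta}$. The true parameter is $\theta$. When no parameter is displayed, $\theta$ is meant.

**ASSUMPTION 1.1.** There is a function $W:S\to[1,\infty)$ with $|c(x,a,\eta)|\le W(x)$.

Put

$$J_n(D,\theta,x)=E_x^{D,\theta}\sum_{t=0}^n c(X_t,A_t,\theta),\qquad J(D,\theta,x)=\liminf_{n\to\infty}\frac{J_n(D,\theta,x)}{n+1}.\tag{1}$$

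These quantities are finite if $c$ is bounded or Assumption 2.2 below holds.

**DEFINITION 1.2.** We call $\hat D$ *optimal* if it minimizes $J(\cdot,\theta,x)$ for every $x\in S$.

**Statement of the problem.** Following [1], we want an iteration that uses only estimates of $\theta$ and delivers (A) an optimal policy and (B) the optimal average cost. Our question is for which transition laws NVI does both.

Theorem 3.4 gives sufficient conditions for a given, possibly unbounded, cost. Theorem 3.5 gives the two characterizations. Necessity there refers to (A) and (B) together, required for all bounded continuous costs with one additional real parameter. Section 2 prepares the proofs, and Section 4 compares the results with earlier work.

## 2. Preliminaries

Assumption 1.1 and the following condition are always in force.

**ASSUMPTION 2.1.** For each $x,y\in S$, the functions $c(x,\cdot,\cdot)$ and $p(y|x,\cdot,\cdot)$ are continuous on $A(x)\times T$.

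By Scheffé's lemma, $p(\cdot|x,a,\eta)$ is then continuous in $(a,\eta)$ for the $\ell^1$ norm. No uniformity in $x$ is required.

Below, $B$ denotes a finite subset of $S$, and $W_B=W1_{S\setminus B}$. Limits as $\eta\to\theta$ include the value $\eta=\theta$.

**ASSUMPTION 2.2 (tightness).** For every $x\in S$ and $\varepsilon>0$ there are a finite set $B$ and a neighbourhood $U$ of $\theta$ such that

$$E_x^{D,\eta}\sum_{t<n}W_B(X_t)\le\varepsilon n\qquad\text{for all }n\ge1,\ \eta\in U\text{ and }D.\tag{2}$$

Let $\mathcal M$ be the set of probability measures $\nu$ on $K$ whose state marginal satisfies

$$\nu(y)=\int p(y|x,a,\theta)\,d\nu(x,a),\qquad y\in S.\tag{3}$$

Each $\nu\in\mathcal M$ is a stationary state-action law of a randomized stationary policy $\pi_\nu$.

A state $y$ is *accessible* from $x$ if some path of states and actions, of length zero or more, leads from $x$ to $y$ with positive probability under $\theta$. Let $R$ be the set of states accessible from every state. Under $\theta$, no action leads out of $R$.

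**ASSUMPTION 2.3 (weak communication).** Every $\nu\in\mathcal M$ is carried by $R$.

**ASSUMPTION 2.3′.** For every $f\in F$, the chain with matrix $p(y|x,f(x),\theta)$ has exactly one recurrent class, and this class is aperiodic.

**REMARKS 2.4.** (a) Under Assumption 2.2, the Cesàro averages of the state distributions are tight. Hence, at $\theta$, every nonempty closed set of a (randomized) stationary policy contains a recurrent class, and all recurrent classes are positive.

(b) The scrambling condition of [1] asks for $\varrho>0$ such that
$$\sum_y\min\{p(y|x,f(x),\eta),\,p(y|x',f(x'),\eta)\}\ge\varrho\qquad\text{for all }x,x',f,\eta .$$
It implies Assumption 2.2 for constant $W$. Indeed, $G_\eta u=\max_aP_\eta u(\cdot,a)$ then contracts the span by the factor $1-\varrho$. For $t\ge m$ this gives
$$\sup_DP_x^{D,\eta}(X_t\notin B)=G_\eta^t1_{S\setminus B}(x)\le G_\eta^m1_{S\setminus B}(x)+(1-\varrho)^m .$$
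For each $t\le m$, the number $G_\eta^t1_{S\setminus B}(x)$ is continuous in $\eta$. By induction and Dini's theorem, it decreases to $0$ as $B\uparrow S$. This gives (2). Scrambling also implies Assumption 2.3′, because it forbids two states with disjoint sets of successors.

(c) Suppose that $P_\eta\Psi\le\Psi-\widetilde W+b$ for $\eta$ near $\theta$, where $\Psi,\widetilde W\ge0$, $b$ is a constant, and all sets $\{\widetilde W\le rW\}$ are finite. Then $E_x^{D,\eta}\sum_{t<n}\widetilde W(X_t)\le\Psi(x)+bn$, so Assumption 2.2 holds.

**LEMMA 2.5.** *Let Assumption 2.2 hold and let $\eta_i\to\theta$.*

(a) *For fixed $x$ and $m$, the total variation distance between $P_x^{D,\eta_i}$ and $P_x^{D,\theta}$ on the first $m$ stages tends to $0$, uniformly in $D$.*

(b) *Let $D_i$ be policies and $\sigma_i$ stopping times with finite means $s_i=E_x^{D_i,\eta_i}\sigma_i\to\infty$. Put*
$$\gamma_i=s_i^{-1}E_x^{D_i,\eta_i}\sum_{t<\sigma_i}\delta_{(X_t,A_t)} .$$
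*If $\inf_B\limsup_i\gamma_i(W_B)=0$, then a subsequence converges weakly to some $\nu\in\mathcal M$, and along it $\gamma_i(c)\to\nu(c)$.*

**Proof.** The distance in (a) is at most
$$\sum_{t<m}E_x^{D,\theta}\max_a\|p(\cdot|X_t,a,\eta_i)-p(\cdot|X_t,a,\theta)\|_1 .$$
The integrand is bounded and tends to $0$ at each state, so (2) gives the claim.

In (b), the $\gamma_i$ are tight, and $|\gamma_i(y)-\int p(y|\cdot,\cdot,\eta_i)\,d\gamma_i|\le1/s_i$. Every weak limit therefore satisfies (3). The costs converge because $|c|\le W$. ∎

The next lemma turns tightness into control of return times.

**LEMMA 2.6.** *Let Assumptions 2.2 and 2.3 hold. There is a nonempty finite set $Z\subset R$ with the following property. Put*
$$\tau=\min\{t\ge1:X_t\in Z\},\qquad \ell_B(x,\eta)=\sup_DE_x^{D,\eta}\sum_{t<\tau}W_B(X_t),\qquad \ell=\ell_\emptyset .$$
*Then, for each $x\in R$,*

$$\limsup_{\eta\to\theta}\ell(x,\eta)<\infty,\qquad \inf_{B\subset R}\limsup_{\eta\to\theta}\ell_B(x,\eta)=0,\tag{4}$$

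$$\lim_{m\to\infty}\limsup_{\eta\to\theta}\ \sup_DE_x^{D,\eta}\sum_{m\le t<\tau}W(X_t)=0.\tag{5}$$

**Proof.** By Lemma 2.5(b), $\mathcal M$ is nonempty, and hence so is $R$. Fix $z\in R$. For $y\notin R$ we claim that
$$\sup_{D,n}\frac1nE_z^{D,\eta}\sum_{t<n}1_{\{y\}}(X_t)\to0\qquad(\eta\to\theta).$$
A violating sequence with bounded $n$ would contradict Lemma 2.5(a), since $R$ is closed under $\theta$. One with $n\to\infty$ would produce a measure in $\mathcal M$ that charges $y$. This proves the claim.

It follows that, for the initial state $z$, the set $B$ in (2) can be chosen inside $R$. Let $Z\ni z$ be such a set for $\varepsilon=1/2$. For $\eta$ near $\theta$, every policy started at $z$ then makes on average at least $n/2$ visits to $Z$ before time $n$.

Fix $x\in R$. From each state of $Z$ choose a path to $x$. There are $N$ and $\kappa>0$ such that these paths have length at most $N$ and, for $\eta$ near $\theta$, probability at least $\kappa$.

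Given $D$, define a policy $D'$ that starts at $z$ and works in rounds. Each round begins in $Z$ and tries to follow the chosen path. If it arrives at $x$, it runs $D$ afresh until the next visit to $Z$. If it leaves the path, it uses arbitrary actions until the state is in $Z$. The next round then begins.

A round contains at most $N+1$ visits to $Z$. So the expected number of rounds begun before time $n$ is at least $n/(2N+2)$. For every $\psi\ge0$ and every $m$, it follows that
$$E_z^{D',\eta}\sum_{t<n+N+m}\psi(X_t)\ \ge\ \frac{\kappa n}{2N+2}\,E_x^{D,\eta}\sum_{t<\tau\wedge m}\psi(X_t).$$
Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. In a neighbourhood of $\theta$ that does not depend on $\psi$, we obtain

$$\sup_DE_x^{D,\eta}\sum_{t<\tau}\psi(X_t)\le\frac{2N+2}{\kappa}\,\sup_{D,n}\frac1nE_z^{D,\eta}\sum_{t<n}\psi(X_t).\tag{6}$$

The choices $\psi=W$ and $\psi=W_B$ give (4). Finally, conditioning at the first visit to $B$ from time $m$ on gives
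$$E_x^{D,\eta}\sum_{m\le t<\tau}W(X_t)\le\ell_B(x,\eta)+P_x^{D,\eta}(\tau>m)\max_{y\in B}\ell(y,\eta).$$
Since $P_x^{D,\eta}(\tau>m)\le\ell(x,\eta)/m$, (5) follows from (4). ∎

We keep $Z$, $z$ and $\tau$ from this lemma. Every recurrent class in $R$ meets $Z$. Thus, for $\nu\in\mathcal M$, the restriction of $\nu$ to $Z$ is invariant for the chain of returns under $\pi_\nu$, and Kac's formula holds:

$$\nu(\psi)=\sum_{y\in Z}\nu(y)E_y^{\pi_\nu}\sum_{t<\tau}\psi(X_t,A_t)\qquad(\psi\ge0\text{ or }|\psi|\le W).\tag{7}$$

In particular, $\nu(Z)>0$ and $\nu(W_B)\le\max_Z\ell_B$. So $\mathcal M$ is weakly compact and $\nu\mapsto\nu(c)$ is continuous on it. Define
$$k(\theta)=\min_{\nu\in\mathcal M}\nu(c).$$

Draw an edge $x\to y$ whenever $\int p(y|x,a)\,\nu(x,da)>0$ for some minimizer $\nu$. A countable mixture $\nu^*$ of minimizers produces all these edges. The set $C=\{x:\nu^*(x)>0\}$ carries every minimizer, and it splits into positive recurrent classes of $\pi^*=\pi_{\nu^*}$. We call these the *critical classes*, as in the finite theory [3, 22].

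**LEMMA 2.7.** *Assumptions 2.2 and 2.3′ imply Assumption 2.3. They also imply that there is exactly one critical class, and that it is aperiodic.*

**Proof.** Let $C'$ be a recurrent class of a randomized stationary policy $\pi$. Since $S$ is countable, at each $x\in C'$ there is an action all of whose successors are successors under $\pi$. These actions keep $C'$ closed. By Remark 2.4(a), the graph of $C'$ contains the graph of a recurrent class of some $f\in F$. Hence $C'$ is aperiodic.

The same construction shows that $C'$ meets every other such class, and every nonempty set that is closed under all actions. Otherwise some $f\in F$ would have two recurrent classes. In particular, $C'$ meets the set of states accessible from any given state, so $C'\subset R$. All the assertions follow. ∎

For $0<\lambda\le1$, put $p^\lambda(\cdot|x,a,\eta)=\lambda p(\cdot|x,a,\eta)+(1-\lambda)\delta_x$. This is Schweitzer's transformation [21].

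**LEMMA 2.8.** *Assumption 2.2 holds for $p^\lambda$ if and only if it holds for $p$. The two laws have the same $\mathcal M$ and $R$. Under Assumptions 2.2 and 2.3 they also have the same $k(\theta)$ and the same critical classes. If $\lambda<1$, these classes are aperiodic for $p^\lambda$.*

**Proof.** Equation (3) is unchanged and the graphs only acquire loops. So only the first assertion needs proof.

Realize $p^\lambda$ by tossing independent coins, and making a $p$-transition at each success, which has probability $\lambda$. Let $Y_j$ be the state after $j$ successes. We use the fact that any state-action process obeying a transition law with respect to its own history is generated by a randomized policy.

Under any policy for $p^\lambda$, the sequence $(Y_j)$ is a controlled $p$-chain. Each $Y_j$ is occupied for a time of conditional mean $1/\lambda$. Hence (2) passes from $p$ to $p^\lambda$, with $\varepsilon/\lambda$ in place of $\varepsilon$.

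Conversely, imitate a policy for $p$ by holding each action until the next success. With probability at least $1/2$, independently of $(Y_j)$, the states $Y_0,\dots,Y_{n-1}$ all appear before time $\lceil2n/\lambda\rceil$. Hence (2) passes back, with $6\varepsilon/\lambda$ in place of $\varepsilon$. ∎

## 3. Optimality of the NVI adaptive policy

Fix $\lambda\in(0,1]$. Set $v_n=0$ for $n<0$, and for $n\ge0$ define

$$\begin{aligned}q_n(x,a,\eta)&=c(x,a,\eta)+\sum_yp^\lambda(y|x,a,\eta)\,v_{n-1}(y,\eta),\\ v_n(x,\eta)&=\min_{a\in A(x)}q_n(x,a,\eta).\end{aligned}\tag{8}$$

Let $f_n(x,\eta)$ be any minimizer that is Borel in $\eta$. The case $\lambda=1$ is the scheme of [1]. We call the case $\lambda<1$ *relaxed*.

For bounded costs, induction shows that $q_n$ is continuous in $(a,\eta)$, so such minimizers exist. The same is true if $P_\eta W(x,a)$ is continuous in $(a,\eta)$ and bounded by a fixed multiple of $W(x)$. For other unbounded costs we assume that (8) is *well defined*: the series converge absolutely, the minima are attained, and $v_n$ and $f_n$ are Borel in $\eta$.

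Until Definition 3.3, we take $\lambda=1$ and suppose that Assumptions 2.2 and 2.3 hold. After subtracting a constant from $c$ and rescaling $W$, we also suppose that $k(\theta)=0$. This does not affect $f_n$. Write $c_t=c(X_t,A_t,\theta)$.

We first describe the possible limits of the iteration. For an array $u=(u_j(x):j\le0,\ x\in Z)$, let
$$[u]=\sup\{|u_j(x)-u_{j-1}(y)|:j\le0,\ x,y\in Z\}.$$
Call $u$ a *backward solution* if $[u]<\infty$ and

$$u_j(x)=\inf_DE_x^D\Big[\sum_{t<\tau}c_t+u_{j-\tau}(X_\tau)\Big],\qquad j\le0,\ x\in Z.\tag{9}$$

Call it *stationary* if it does not depend on $j$. The *translates* of $u$ are the arrays $(u_{i+j}-u_i(z))_{j\le0}$ with $i\le0$.

By (5), $\tau$ is uniformly integrable over all policies. Hence every sequence of translates of a backward solution has a subsequence that converges pointwise to a backward solution.

**LEMMA 3.1.** *If all critical classes are aperiodic, every backward solution is stationary. If in addition there is only one critical class, any two backward solutions differ by a constant.*

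**Proof.** Let $\tau_1<\tau_2<\cdots$ be the successive returns to $Z$. We use stopping times $\sigma=\tau_N\wedge\rho$, where $\rho$ is the first return time to a possibly empty subset of $Z$. Iterating (9) gives

$$u_j(x)\le E_x^D\Big[\sum_{t<\sigma}c_t+u_{j-\sigma}(X_\sigma)\Big]\qquad\text{for every }D.\tag{10}$$

A policy whose $i$-th excursion is $\varepsilon2^{-i}$-optimal in (9) satisfies the reverse inequality up to $\varepsilon$, for all these $\sigma$. We call it $\varepsilon$-optimal for $(u,j,x)$.

At most $\sigma$ excursions begin before time $\sigma$, so $E\sum_{t<\sigma}W_B(X_t)\le E\sigma\cdot\max_Z\ell_B$. Lemma 2.5(b) therefore applies whenever $E\sigma\to\infty$.

*Step 1. Bounded backward solutions $u,u'$ that agree on $C\cap Z$ for all $j$ are equal.*

Take $x\in Z\setminus C$ and a policy that is $\varepsilon$-optimal for $(u,j,x)$. Let $\rho$ be the entrance time into $C\cap Z$, and put $\sigma_N=\tau_N\wedge\rho$. The costs $E\sum_{t<\sigma_N}c_t$ are bounded above.

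If $E\sigma_N\to\infty$, Lemma 2.5(b) gives $\nu\in\mathcal M$ with $\nu(c)\le0$ and $\nu(C\cap Z)=0$. This $\nu$ is a minimizer, so it is carried by $C$. Then $\nu(Z)=0$, contrary to (7). Thus $\rho<\infty$ almost surely, and (10) yields
$$u'_j(x)-u_j(x)\le\varepsilon+E(u'-u)_{j-\sigma_N}(X_{\sigma_N})\to\varepsilon .$$
Let $\varepsilon\to0$, and then exchange $u$ and $u'$.

*Step 2. Every backward solution $u$ has a stationary limit of translates.*

Put $\alpha=\liminf_nu_{-n}(z)/n$. If $\alpha>0$, then $u_{-n}(y)\ge\alpha n/2-\text{const}$ for all $n$ and all $y\in Z$. Use a $1$-optimal policy for $(u,0,z)$, with $\sigma=\tau_N$ and $N\to\infty$. Lemma 2.5(b) gives $\nu\in\mathcal M$ with $\nu(c)\le-\alpha/2$, which is impossible. Hence $\alpha\le0$.

Define
$$\Delta_j=\sum_{x\in Z}\nu^*(x)\Big\{E_x^{\pi^*}\Big[\sum_{t<\tau}c_t+u_{j-\tau}(X_\tau)\Big]-u_j(x)\Big\}.$$
Each expression in braces is nonnegative. By (7), the cost terms add up to $\nu^*(c)=0$. Invariance of $\nu^*$ for the chain of returns then gives
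$$\Delta_j=\sum_{x\in Z}\nu^*(x)E_x^{\pi^*}\big[u_{j-\tau}(X_\tau)-u_j(X_\tau)\big].$$
Telescoping, we obtain
$$\frac1n\sum_{-n<j\le0}\Delta_j=\sum_{x\in Z}\nu^*(x)E_x^{\pi^*}\sum_{i<\tau}\frac{u_{-n-i}(X_\tau)-u_{-i}(X_\tau)}{n}.$$
Each fraction is bounded by $[u]$ in absolute value, and tends to $\alpha$ along a subsequence realizing the lower limit. By dominated convergence and (7), the right side tends to $\alpha\le0$ along that subsequence.

Since $\Delta_j\ge0$, there are arbitrarily long intervals of indices on which the sum of the $\Delta_j$ is arbitrarily small. Translate by the right endpoints of such intervals and pass to a limit $u'$. For $u'$, the policy $\pi^*$ attains the infimum in (9) at every $x\in C\cap Z$ and every $j$.

Fix such an $x$, and let $\rho$ be its return time under $\pi^*$. The restriction of $\nu^*$ to each critical class has nonnegative cost, and these costs add up to zero. Hence $E_x^{\pi^*}\sum_{t<\rho}c_t=0$. Also $E_x^{\pi^*}\sum_{t<\rho}W(X_t)<\infty$. Iterating the equality up to $\rho$ gives
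$$u'_j(x)=\sum_{s\ge1}P_x^{\pi^*}(\rho=s)\,u'_{j-s}(x).$$

The increments $u'_j(x)-u'_{j-1}(x)$ are bounded and satisfy the same equation. The equation extends them to a bounded solution on all of $\mathbb Z$. By aperiodicity, the support of $\rho$ generates $\mathbb Z$. The Choquet–Deny theorem [9] states that bounded solutions of such a convolution equation are constant. So $u'_j(x)$ is affine in $j$, and the displayed equation forces its slope to be zero.

Thus $u'$ is independent of $j$ on $C\cap Z$, and it is bounded because $[u']<\infty$. Step 1, applied to $(u'_j)$ and $(u'_{j-1})$, shows that $u'$ is stationary.

*Step 3. Every backward solution is stationary.*

Let $e_j=u_j-u_{j-1}$ and $e_*=\inf_{j,x}e_j(x)$. After replacing $u$ by a limit of translates, we may assume that this same infimum is attained at $j=0$. By (9),
$$\inf_DE_x^De_{j-\tau}(X_\tau)\le e_j(x)\le\sup_DE_x^De_{j-\tau}(X_\tau).$$
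Choose $m$ with $P_x^D(\tau\le m)\ge1/2$ for all $D$ and all $x\in Z$. If $e_*$ is attained at index $j$, the first inequality forces it to be attained at one of $j-m,\dots,j-1$.

Hence $e_*$ is attained in every block of $m$ consecutive indices. This property passes to all limits of translates. One of these limits is stationary by Step 2, so $e_*=0$. The second inequality shows in the same way that the supremum of the increments of the original solution is $0$.

*Step 4. Uniqueness.*

A stationary solution has $\Delta_j=0$. The difference of two such solutions is therefore harmonic for the chain of returns to $C\cap Z$ under $\pi^*$. With one critical class this finite chain is irreducible, so the difference is constant on $C\cap Z$. Step 1 finishes the proof. ∎

Let $\mathcal H\subset\mathbb R^Z$ be the closed set of stationary solutions with $h(z)=0$. Extend any $h\in\mathbb R^Z$ to a function $\bar h$ on $R$ by
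$$\bar h(x)=\inf_DE_x^D\Big[\sum_{t<\tau}c_t+h(X_\tau)\Big],\qquad x\in R\setminus Z .$$
For every $x\in R$, the same infimum over policies with first action $a$ equals $c(x,a)+P\bar h(x,a)$. Following Mandl [19], put
$$\phi^h(x,a)=c(x,a)+P\bar h(x,a)-\bar h(x).$$

The function $\phi^h(x,a)$ is jointly continuous in $(a,h)$. It is $2$-Lipschitz in $h$ for the maximum norm. For continuity in $a$, note that
$$|\bar h|\le\ell+\|h\|,\qquad \ell\le\ell_B+\max_B\ell,\qquad \sum_{y\notin Z}p(y|x,a)\ell_B(y)\le\ell_B(x).$$
With (4), these bounds make $\bar h$ uniformly integrable under the laws $p(\cdot|x,a)$, $a\in A(x)$.

If $h\in\mathcal H$, then $\min_a\phi^h(x,a)=0$ on $R$. Moreover $E_y^D[\ell(X_m);\tau>m]\to0$ by (5). Telescoping up to $\tau\wedge m$ and letting $m\to\infty$ therefore gives
$$E_y^D\sum_{t<\tau}\phi^h(X_t,A_t)=E_y^D\Big[\sum_{t<\tau}c_t+h(X_\tau)\Big]-h(y),\qquad y\in Z.$$
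By (7), it follows that

$$\nu(\phi^h)=\nu(c)\qquad(\nu\in\mathcal M,\ h\in\mathcal H).\tag{11}$$

**LEMMA 3.2.** *Suppose that all critical classes are aperiodic. Let $n_i\to\infty$ and $\eta_i\to\theta$. There are a subsequence and $h\in\mathcal H$ such that, for every $x\in R$ and $j\le0$,*

$$\begin{aligned}v_{n_i+j}(x,\eta_i)-v_{n_i}(z,\eta_i)&\to\bar h(x),\\ q_{n_i}(x,a,\eta_i)-v_{n_i}(x,\eta_i)&\to\phi^h(x,a)\quad\text{uniformly in }a.\end{aligned}\tag{12}$$

**Proof.** For $x\in R$, $\eta$ near $\theta$ and every integer $n$, finite-horizon dynamic programming gives

$$v_n(x,\eta)=\inf_DE_x^{D,\eta}\Big[\sum_{t<\tau,\ t\le n}c(X_t,A_t,\eta)+v_{n-\tau}(X_\tau,\eta)\Big].\tag{13}$$

For $n\ge0$, fixing the first action to be $a$ gives $q_n(x,a,\eta)$ instead.

We need two facts about limits in (13). Suppose that arrays $u^i$ converge pointwise to $u$, with $[u^i]$ bounded. Then, uniformly in $D$,
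$$E_x^{D,\eta_i}u^i_{j-\tau}(X_\tau)\to E_x^{D,\theta}u_{j-\tau}(X_\tau).$$
Also, as $n\to\infty$ and $\eta\to\theta$, the expected cost sum in (13) tends to $E_x^{D,\theta}\sum_{t<\tau}c_t$, uniformly in $D$.

To verify both facts, note that $|u^i_{j-\tau}|$ grows at most linearly in $\tau$. So (5) lets us truncate at a fixed time, with a uniformly small error. By (2), we may then discard the costs incurred outside a finite set. Lemma 2.5(a) and Assumption 2.1 handle what remains.

We next show that the numbers
$$L_n(\eta)=\max\{|v_j(x,\eta)-v_{j-1}(y,\eta)|:j\le n,\ x,y\in Z\}$$
are bounded over all $n$ and all $\eta$ near $\theta$. Otherwise there are $\eta'_i\to\theta$ and $m_i$ such that $L_{m_i}(\eta'_i)\to\infty$, with the maximum attained at $j=m_i$. Consider
$$u^i_j(x)=\frac{v_{m_i+j}(x,\eta'_i)-v_{m_i}(z,\eta'_i)}{L_{m_i}(\eta'_i)}.$$
We have $[u^i]=1$, attained at $j=0$. A subsequence therefore converges to a nonconstant array $u$. By (4) and (13), $u$ is a backward solution for the *zero* cost.

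For the zero cost, every measure in $\mathcal M$ is a minimizer. A randomized stationary policy that uses every possible edge in $R$ is irreducible on $R$, and it is positive recurrent by Remark 2.4(a). So the only critical class of the zero cost is $R$, with all its edges. This graph contains an aperiodic critical class of $c$, so it is aperiodic. Constants are backward solutions for the zero cost, and Lemma 3.1 now says that $u$ is constant. This contradiction proves the bound.

By the bound, the arrays $v_{n_i+j}(\cdot,\eta_i)-v_{n_i}(z,\eta_i)$ converge on $Z$ along a subsequence. By (13), the limit is a backward solution for $c$. By Lemma 3.1, it is some $h\in\mathcal H$. Passing to the limit in (13) at any $x\in R$, with and without a prescribed first action, gives (12). ∎

We now return to general $\lambda$ and $k(\theta)$.

**DEFINITION 3.3.** Let $\hat\theta_n$ be measurable $T$-valued functions of the history up to $X_n$. The *NVI adaptive policy* $\hat D$ takes the action $A_n=f_n(X_n,\hat\theta_n)$. The estimators are *consistent* if $\hat\theta_n\to\theta$ in $P_x^{\hat D,\theta}$-probability for every $x$. They are *sparse* if, for every $x$,
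$$\frac1n\sum_{t=1}^nP_x^{\hat D,\theta}(\hat\theta_t\ne\hat\theta_{t-1})\to0 .$$

Estimators that converge under every policy become sparse, and remain consistent, if they are revised only at the times $1,2,4,\dots$.

**THEOREM 3.4.** *Let Assumptions 1.1, 2.1, 2.2 and 2.3 hold, and let (8) be well defined. Suppose that $\lambda<1$, or that all critical classes are aperiodic.*

(a) *For every sequence $\theta_n\to\theta$ and every $x\in R$,*

$$v_n(x,\theta_n)-v_{n-1}(x,\theta_n)\to k(\theta).\tag{14}$$

*If $c$ is bounded, this holds for every $x\in S$.*

(b) *Let the estimators be consistent. If there is only one critical class, or if the estimators are sparse, then $\hat D$ is optimal and*

$$\lim_{n\to\infty}\frac{J_n(\hat D,\theta,x)}{n+1}=k(\theta)=\inf_DJ(D,\theta,x),\qquad x\in S.\tag{15}$$

(c) *If there is only one critical class and $\theta_n\to\theta$, then $\lambda[v_n(\cdot,\theta_n)-v_n(z,\theta_n)]$ converges pointwise on $R$ to a solution $w$ of the optimality equation $k(\theta)+w=\min_a\{c+Pw\}$ on $R$.*

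**Proof.** Normalize $k(\theta)=0$. By Lemma 2.8, Lemmas 3.1 and 3.2 apply to the law $p^\lambda$. We let $Z$, $\tau$, $\mathcal H$ and $\phi^h$ refer to that law. The set $\mathcal M$ is the same for both laws.

For $x\in R$, (14) follows from (12) with $j=0$ and $j=-1$. With one critical class, $\mathcal H$ is a single point $h$, and (12) gives (c) with $w=\lambda\bar h$.

To finish (a), let $c$ be bounded, let $x\in S$, and work with $p^\lambda$. We have $\sup_DP_x^{D,\theta}(\tau>m)\to0$. Otherwise, (2) and Lemma 2.5(b), applied with the stopping times $\tau\wedge m$, would give a measure in $\mathcal M$ that vanishes on $Z$.

The differences $d_n=v_n-v_{n-1}$ are bounded by $\sup|c|$. Dynamic programming up to $\tau\wedge m$ gives, for $n>m$,
$$|d_n(x,\eta)|\le\max_{1\le s\le m,\ y\in Z}|d_{n-s}(y,\eta)|+\sup|c|\cdot\sup_DP_x^{D,\eta}(\tau>m).$$
Let $n\to\infty$ and $\eta\to\theta$, using (12) and Lemma 2.5(a). Then let $m\to\infty$. This proves (a).

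We turn to (b), where the process follows the actual law $p$. By (2) and Lemma 2.5(b), $J(D,\theta,x)\ge0$ for every $D$.

Under $\hat D$, define the random vectors
$$H_t=\big(v_t(y,\hat\theta_t)-v_t(z,\hat\theta_t)\big)_{y\in Z}.$$
By Lemma 3.2 and consistency, the laws of the $H_t$ are tight. For the same reasons, in probability,
$$\operatorname{dist}(H_t,\mathcal H)\to0,\qquad \phi^{H_t}(y,f_t(y,\hat\theta_t))\to0\quad(y\in R).$$
We also have

$$\frac1n\sum_{t=1}^nE\min\{1,\|H_t-H_{t-1}\|\}\to0.\tag{16}$$

With one critical class, this holds because $\mathcal H$ is a single point. With sparse estimators, it holds because (12) makes $\|H_t-H_{t-1}\|1_{\{\hat\theta_t=\hat\theta_{t-1}\}}$ tend to $0$ in probability.

The averages over $0\le t\le n$ of the laws of $(X_t,A_t,H_t)$ are tight. Let $\Gamma$ be any weak limit. For $y\in S$ and a bounded Lipschitz function $\chi$, we have, along the relevant subsequence,
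$$\int\chi(h)\big[p(y|x',a)-1_{\{y\}}(x')\big]\,d\Gamma(x',a,h)=\lim\frac1{n+1}\sum_{t=0}^nE\,\chi(H_t)\big[1_{\{y\}}(X_{t+1})-1_{\{y\}}(X_t)\big].$$
The right side is $0$, by summation by parts and (16).

So, for almost every $h$, the conditional law $\nu_h$ of the state and action given $h$ belongs to $\mathcal M$. In particular it is carried by $R$. The limits in probability above, and the continuity of $\phi$, show that $h\in\mathcal H$ and $\nu_h(\phi^h)=0$ for almost every $h$. Now (11) gives $\int c\,d\Gamma=0$.

By (2), the average costs converge to this integral along the subsequence. Since $\Gamma$ was arbitrary, (15) follows. ∎

For the converse we let the cost have an unknown parameter of its own. A *test cost* is a bounded function $c(x,a,\eta,s)$, with $s\in[-1,1]$, that is continuous in $(a,\eta,s)$ for each $x$. The parameter is now $(\eta,s)$, its true value is $(\theta,0)$, and the transition law does not depend on $s$.

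We say that the scheme *succeeds* for a class of estimators if every test cost has the following two properties.

- **(A)** The NVI adaptive policy is optimal for all estimators in the class.
- **(B)** There is a constant $k$ such that $v_n(x,\zeta_n)-v_{n-1}(x,\zeta_n)\to k$ for all $x\in S$ and all $\zeta_n\to(\theta,0)$.

**THEOREM 3.5.** *Let $p$ satisfy Assumption 2.1, and fix $\theta\in T$.*

(a) *The scheme with $\lambda=1$ succeeds for all consistent estimators if and only if Assumption 2.2 holds with $W=1$ and Assumption 2.3′ holds.*

(b) *A scheme with $\lambda<1$ succeeds for all consistent sparse estimators if and only if Assumption 2.2 holds with $W=1$ and Assumption 2.3 holds.*

*Whenever the scheme succeeds, the constant in* (B) *is the optimal average cost.*

**Proof.** Sufficiency follows from Theorem 3.4 and Lemma 2.7, which also identify the constant. Suppose now that the scheme succeeds. Steps 1 and 2 apply to every $\lambda$, and Steps 3 and 4 to $\lambda=1$.

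*Step 1. Tightness.* Take finite sets $B_m\uparrow S$. Let the test cost be $-1_{S\setminus B_m}$ at $s=1/m$, linear in $s$ between these points, and zero for $s\le0$. For this cost, $k=0$.

Suppose that Assumption 2.2 fails. By Lemma 2.8 it fails for $p^\lambda$, say at $x$ and $\varepsilon$. Then there are $\eta_m\to\theta$ and $n_m$ with $v_{n_m-1}(x,\zeta_m)<-\varepsilon n_m$, where $\zeta_m=(\eta_m,1/m)$. So for some $j_m<n_m$,
$$v_{j_m}(x,\zeta_m)-v_{j_m-1}(x,\zeta_m)<-\varepsilon .$$
For fixed $j$, continuity gives $v_j(x,\zeta_m)\to0$. Hence $j_m\to\infty$, which contradicts (B).

*Step 2. Weak communication.* Suppose that $\nu\in\mathcal M$ charges a state $y$ that is not accessible from some $x$. Take $c=-1_{\{y\}}$. At the true parameter, $v_n(x)=0$, so $k=0$. By (B), $v_n/(n+1)\to0$ boundedly at every state. But the policy $\pi_\nu$ shows that $\sum_{x'}\nu(x')v_n(x')\le-(n+1)\nu(y)$. This contradiction completes the proof of (b).

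*Step 3. Aperiodicity.* Suppose that $f\in F$, with matrix $P_f$, has a recurrent class of period at least $2$. Let $u$ be the indicator of one of its cyclic subclasses, and take
$$c(x,a)=u(x)-P_fu(x)+2\|p(\cdot|x,a)-p(\cdot|x,f(x))\|_1 .$$
At the true parameter, $v_n=u-P_f^{n+1}u$. This follows by induction, since $|v_{n-1}|\le1$ makes $f(x)$ a minimizer in (8). On the periodic class, $v_n-v_{n-1}=P_f^nu-P_f^{n+1}u$ takes each of the values $1$ and $-1$ infinitely often. This contradicts (B).

*Step 4. One recurrent class.* By Remark 2.4(a), each $f\in F$ has a recurrent class. Suppose that some $f$ has two, $C_1$ and $C_2$. They lie in $R$ by Step 2, and they are aperiodic by Step 3.

By the Knaster–Tarski theorem, there is $b:S\to[0,1]$ with $b=0$ on $C_1$, $b=1$ on $C_2$, and
$$b(x)=\tfrac12\Big[\min_aPb(x,a)+\max_aPb(x,a)\Big],\qquad x\notin C_1\cup C_2 .$$
Call $x$ *neutral* if $Pb(x,a)=b(x)$ for all $a$. Every non-neutral $x\notin C_1$ has an action with $Pb(x,a)<b(x)$.

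Define $f^+\in F$ to take such an action at each of these states. At a neutral $x\notin C_1$, let it take the first action of a shortest path to $C_1$. On $C_1$, let it equal $f$. Then $P_{f^+}b\le b$.

The only recurrent class of $f^+$ is $C_1$. Indeed, on any other recurrent class, the bounded superharmonic function $b$ would be constant. All states of that class would then be neutral. Its state nearest to $C_1$ would have a successor that is nearer still, which is impossible.

Symmetrically, there is $f^-\in F$ with $P_{f^-}b\ge b$ whose only recurrent class is $C_2$.

Let $d$ be a bounded metric for the topology of the action space, and take the test cost
$$c(x,a,s)=|Pb(x,a)-b(x)|+\max(s,0)\,d(a,f^+(x))+\max(-s,0)\,d(a,f^-(x)).$$
Fix $s>0$. Then $c+Pb-b\ge s\,d(a,f^+(x))$, and the left side vanishes at $a=f^+(x)$. So the minimal average cost at $(\theta,s)$ is $0$, and the only critical class is $C_1$.

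At this parameter, the restriction of $b-b(z)$ to $Z$ is the unique element of $\mathcal H$, and its function $\phi^h$ is $c+Pb-b$. Lemma 3.2, applied with the parameter held at $(\theta,s)$, gives $f_n(x,(\theta,s))\to f^+(x)$ for $x\in R$. In the same way, $f_n(x,(\theta,-s))\to f^-(x)$.

By a diagonal argument, both limits remain true for all $x\in R$ when $s$ is replaced by some positive sequence $s_n\to0$. Use the estimators
$$\hat\theta_n=(\theta,s_n)\ \text{ if }b(X_n)>0,\qquad \hat\theta_n=(\theta,-s_n)\ \text{ if }b(X_n)=0 .$$
They converge to $(\theta,0)$ along every trajectory. Every limit of the expected state-action frequencies of $\hat D$ is then a stationary law of the policy $\tilde f$ that equals $f^+$ on $\{b>0\}$ and $f^-$ on $\{b=0\}$.

At $s=0$ the optimal average cost is $0$, attained by $f^+$. If $\hat D$ were optimal, one of those limit laws would have zero cost. Then $b$ would be harmonic, and hence constant, on a recurrent class of $\tilde f$.

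If this constant is positive, the class is recurrent for $f^+$. It is then $C_1$, where $b=0$. If the constant is zero, the class is recurrent for $f^-$. It is then $C_2$, where $b=1$. Both cases are contradictory, so (A) fails. This proves (a). ∎

**COROLLARY 3.6.** *Let Assumptions 1.1, 2.1, 2.2 and 2.3′ hold, and let (8) be well defined with $\lambda=1$. Then the NVI adaptive policy is optimal for all consistent estimators, and (14) holds on $R$, and on all of $S$ if $c$ is bounded. In particular, these conclusions hold for bounded costs under Assumption 2.1 and strong scrambling.*

**Proof.** Combine Theorem 3.4, Lemma 2.7 and Remark 2.4(b). ∎

## 4. Related results and conclusions

Corollary 3.6 contains Theorem 3.2 and Corollary 3.3 of [1]. For the same policy, it dispenses with scrambling, bounded costs, bounded relative values and continuity uniform in the state. It also needs the estimates to converge only in probability.

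A queue illustrates the scope of the results. Let the state $(i,m)$ consist of a queue length $i\ge0$ and a service mode $m\in\{1,2\}$. The action $a\in\{1,2\}$ selects the next mode. The next state is $(i+1,a)$ with probability $\eta_m$, and $(\max(i-1,0),a)$ otherwise. Take $T=(0,1)^2$ and $\theta_1,\theta_2<1/2$.

Remark 2.4(c), with $\Psi=r^i$ and $r>1$ close to $1$, gives Assumption 2.2 for every polynomial weight. All states communicate. The relaxed policy with consistent sparse estimators is therefore optimal for every continuous cost bounded by a polynomial in $i$, switching charges included. Yet no state is recurrent under all policies, and the queue is transient for some other parameter values. Even for the bounded cost $1_{\{i>0\}}$, the convergence of $v_n/(n+1)$ is not uniform in the state.

The policy that never changes mode has two recurrent classes. So, by Theorem 3.5(a), the original scheme fails for some test cost. If instead the state is $i$ alone and the upward probability is $\eta_a$, then Assumption 2.3′ holds and the original scheme works.

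The closest earlier adaptive result known to us is that of Cavazos-Cadena [6]. It treats a special implementation of NVI under an adaptive version of Hordijk's Lyapunov function condition [15], which requires one fixed state to be reached under every policy. For a known parameter, [5] gives a convergence criterion under the Lyapunov function condition and verifies it for costs bounded on one side. Theorem 3.4 needs neither a common recurrent state nor a one-sided bound. Its proof derives the bound on the increments $v_n-v_{n-1}$ from the zero-cost problem.

The results of [7, 14] and of Kara, Raginsky and Yüksel [17] allow general state spaces, which we do not. Their value-iteration arguments rest on contraction or uniform ergodicity. Adler and Subramanian [2] bound the Bayesian regret of Thompson sampling on denumerable spaces, under ergodicity conditions that are uniform over the parameter set. For finite models with known data, Schweitzer and Federgruen [22] characterize the convergence of value iteration, and Lee and Ryu [18] give rates for relaxed and anchored versions. We know of no earlier necessary and sufficient condition for the adaptive scheme on a denumerable space.

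Several of our tools are borrowed. Stationary occupation measures are used as in Borkar [4], and the reduction to a finite set of states follows [11]. Lemma 2.6 is a parameter-dependent, multichain counterpart of the links between tightness and Lyapunov conditions in [8, 15]. Translating towards an extremal increment goes back to the renewal theorem of [10]. Deducing an a priori bound from a rigidity statement by rescaling is the method of [13]. The equation for $b$ in Theorem 3.5 is of tug-of-war type [20]. Rare revision of estimates is a standard device in learning algorithms such as [16].

To conclude, the scrambling hypothesis of [1] matters only through three of its consequences: tightness, a single recurrent class, and aperiodicity. In the sense of Theorem 3.5, none of the three can be dropped for the original scheme. Relaxation and sparse revision together reduce the last two to weak communication. These results concern the expected average cost, and they assert no rate of convergence.
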